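# Privacy-Preserving Signals about a Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curator holds the records of $n$ individuals, drawn independently from a known distribution on a finite set. A signal is *insider-proof* if it reveals nothing about anyone's protected characteristics, even to an observer who knows all other records. We characterize what such signals can convey about the normalized empirical distribution as $n\to\infty$. The result covers every linear privacy constraint, including overlapping groups and characteristics that the curator does not observe. A decision rule with finitely many actions is attainable in the limit if and only if it comes from a common garbling of an explicit family of Gaussian experiments. It follows that an asymptotically most informative signal exists for the posterior mean of any real-valued total. With disjoint groups, this signal reveals the sum of within-group z-scores. Unless the groups' standardized distributions coincide, it explains strictly more variance than any insider-proof public discussion among the individuals. When leakage $\varepsilon$ is allowed, we determine the limit in the three regimes separated by $\varepsilon\asymp1/n$ and $\varepsilon\asymp1/\sqrt n$.

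**Keywords:** Privacy-preserving signal, differential privacy, Blackwell order, limits of experiments.

**JEL classification:** C11, C44, D63, D71, D83.

## 1 Introduction

Many decisions concern a population rather than a person. A bank decides whether to open a branch in a neighborhood, a town decides whether to fund a project, and an insurer reports the claims of a firm's workforce. Each relies on many individual records, and each may be required to carry no information about anyone's race, health or religion.

Strack and Yang (2024) characterize the signals that are independent of a protected characteristic $\theta$. For the posterior mean of a real statistic, the best such signal reports the statistic's quantile conditional on $\theta$.

There are two direct ways to apply their theory to $n$ individuals. The first treats the database as one state and requires independence of $(\theta_1,\dots,\theta_n)$. This protects against outsiders only. If $\theta_2$ is binary and $x_1$ is an independent fair coin in the first person's record, then $x_1+\theta_2 \bmod 2$ passes the test, yet it tells the first person the characteristic of the second. The other way releases a quantile signal for each person. This is safe, but we show that it generally wastes information.

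We call a signal *insider-proof* if it reveals nothing about any individual's protected characteristics to someone who knows everybody else's record. This is the observer of differential privacy, held to zero leakage. The requirement consists of $n$ independence constraints, each conditional on different information, so the one-person results do not apply. We solve the problem for large populations. Records are independent draws from a known distribution on a finite set, and the payoff-relevant state is their empirical distribution, at the scale of its sampling fluctuations.

Our main result, Theorem 1, replaces the $n$-person problem by a Gaussian one. A privacy constraint specifies a set $\mathcal Q$ of distributions of a record that an insider must not be able to tell apart. Each member of $\mathcal Q$ defines a Gaussian experiment. The attainable limits of insider-proof decision rules are exactly those that come from a *common garbling* of these experiments. Privacy holds exactly at every $n$, and the constraint can be any linear one: protected groups may overlap, the characteristic may be unobserved, and privacy may be demanded under several priors.

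Theorem 2 shows that, under every such constraint, the limiting distributions of posterior means of a real-valued total are the mean-preserving contractions of one normal distribution. A single procedure is therefore asymptotically optimal for all users who care about that mean. With disjoint groups, it reveals the sum of within-group z-scores. Theorem 3 allows leakage $\varepsilon$ in the sense of differential privacy, and Theorem 4 solves the problem for vector-valued totals under quadratic loss.

The table summarizes the results for disjoint groups with shares $p_j$, in which a statistic $\phi$ has standard deviations $\sigma_j$. Here $\overline F$ is the distribution whose quantile function averages those of the groups. The last column is for two equal groups and a binary outcome with rates $0.1$ and $0.5$.

| Requirement | Largest limiting variance of the posterior mean | Example |
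|---|---|---|
| Insider-proof public discussion, no curator | $\operatorname{Var}(\overline F)$ | 0.11 |
| Insider-proof, or $\varepsilon\ll 1/n$ | $(\sum_j p_j\sigma_j)^2$ | 0.16 |
| $1/n\ll\varepsilon\ll1/\sqrt n$ | $\sum_j p_j\sigma_j^2$ | 0.17 |
| $\varepsilon\gg1/\sqrt n$ | $\operatorname{Var}(\phi)$ | 0.21 |

**Related Literature** The closest work is Strack and Yang (2024), who generalize the binary-state result of He, Sandomirskiy and Tamuz (2023). Xu and Zhao (2025) and Wang et al. (2024) allow some leakage, and Ercan (2026) determines when a Blackwell-greatest private release exists. These papers protect one variable against one observer. Rassouli, Rosas and Gündüz (2020) and Kuwahara and Mikami (2026) protect many individuals, but require independence of each record separately, without conditioning on the others.

Our requirement is an instance of Pufferfish privacy (Kifer and Machanavajjhala 2014), which extends differential privacy (Dwork et al. 2006). Song, Wang and Chaudhuri (2017) and subsequent work calibrate additive noise to achieve a positive $\varepsilon$. We characterize the limits of all mechanisms, including those with $\varepsilon=0$.

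The necessity argument uses Le Cam's limits of experiments (van der Vaart 1998, Chapters 6–9). The construction combines the product $\prod(1+\mathrm{i}tx_l)$ from McLeish's (1974) central limit theorem with band-limited deconvolution, as in Stefanski and Carroll (1990). Our variance formula has the form of an optimal design problem (Neyman 1934; Elfving 1952).

## 2 Model

**Records** Individuals $i=1,\dots,n$ have records $\omega_i$ in a finite set $\Omega$, drawn independently from a full-support distribution $\mu$. We write $\mathbb P_\rho$ and $\mathbb E_\rho$ when the records are instead drawn independently from $\rho\in\Delta(\Omega)$. With $\hat\mu_n$ the empirical distribution, the payoff-relevant state is
$$X_n:=\sqrt n\,(\hat\mu_n-\mu).$$
It converges in distribution to a centered Gaussian vector $X$. For a statistic $\phi:\Omega\to\mathbb R^d$, the normalized total
$$\Phi_n:=\frac1{\sqrt n}\sum_{i=1}^n\big(\phi(\omega_i)-\mathbb E[\phi]\big)$$
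is a linear function of $X_n$. Let $\Phi$ be the same function of $X$.

**Signals** A signal $s$ is a random variable with values in a standard Borel space, generated from the records and an independent randomization device. A *decision rule* is a signal with values in a finite set $A$.

**Insider-Proof Signals** A privacy constraint is a linear subspace $\mathcal N\subseteq\mathbb R^\Omega$ of vectors whose entries sum to zero. It describes the changes in the distribution of a record that must go undetected. Let
$$\mathcal Q:=(\mu+\mathcal N)\cap\Delta(\Omega),$$
and let $\mathcal Q^\circ$ be the set of its full-support members.

**Definition 1** (Insider-Proof Signals)**.** A signal $s$ is *$\varepsilon$-private* if for all $i$, all $\omega_{-i}$, all measurable $B$ and all $\nu,\nu'\in\mathcal Q$,
$$\sum_{\omega_i}\nu(\omega_i)\,\mathbb P[s\in B\mid\omega_i,\omega_{-i}]\le e^{\varepsilon}\sum_{\omega_i}\nu'(\omega_i)\,\mathbb P[s\in B\mid\omega_i,\omega_{-i}].$$
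It is *insider-proof* if it is $0$-private.

Garbling preserves both properties. When $\mathcal Q=\Delta(\Omega)$, being $\varepsilon$-private is $\varepsilon$-differential privacy.

**Remark 1** (Privacy Constraints)**.** The following are special cases.

(i) *Privacy sets.* For a collection $\mathcal P$ of nonempty subsets of $\Omega$, let $\mathcal N$ be spanned by the vectors $\mu(\cdot\mid P)-\mu$. Then $s$ is insider-proof if and only if $\mathbb P[\omega_i\in P\mid s,\omega_{-i}]=\mu(P)$ a.s. for all $i$ and $P\in\mathcal P$. The collection need not be closed under intersections.

(ii) *Disjoint groups.* If the privacy sets partition $\Omega$ into groups $j=1,\dots,J$, with shares $p_j$ and conditional distributions $\mu_j$, then $\mathcal Q$ is the set of mixtures $\sum_j\lambda_j\mu_j$.

(iii) *Unobserved characteristics.* If $\theta$ is correlated with the record but not contained in it, let $\mathcal N$ be spanned by the vectors $\mu(\cdot\mid\theta=j)-\mu$.

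(iv) *Conditional privacy and several priors.* To protect $\theta$ conditional on a covariate $y$, use the vectors $\mu(\cdot\mid\theta=j,y)-\mu(\cdot\mid y)$. To impose privacy under several priors, add the corresponding subspaces.

## 3 Characterization of Insider-Proof Signals

Call $f:\Omega\to\mathbb R$ *neutral* if $\mathbb E_\nu[f]=0$ for all $\nu\in\mathcal Q$. Let $z:\Omega\to\mathbb R^D$ list a basis of the neutral statistics, and define
$$Z_n:=\frac1{\sqrt n}\sum_{i=1}^n z(\omega_i),\qquad C_\rho:=\mathbb E_\rho[zz^\top].$$
The vector $Z_n$ is a linear function of $X_n$, with limit $Z\sim N(0,C_\mu)$. The matrix $C_\rho$ is positive definite when $\rho$ has full support.

Since $\mu$ has full support, the constants and the neutral statistics together span the orthogonal complement of $\mathcal N$. Hence two distributions differ by an element of $\mathcal N$ exactly when they give $z$ the same mean. Our first observation is that an insider-proof signal responds to nothing else.

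**Lemma 1.** *If $s$ is $\varepsilon$-private and $\mathbb E_\rho[z]=\mathbb E_{\rho'}[z]$, then for every measurable $B$,*
$$\big|\mathbb P_\rho[s\in B]-\mathbb P_{\rho'}[s\in B]\big|\le n\varepsilon\,\frac{\|\rho-\rho'\|_1}{\min_\omega\mu(\omega)}.$$

**Gaussian Experiments** Suppose that the records come from a distribution close to $\nu\in\mathcal Q^\circ$ under which $z$ has mean $h/\sqrt n$. Then $Z_n$ is approximately $N(h,C_\nu)$. Let $\mathcal G_\nu$ be the experiment that reveals one draw from $N(h,C_\nu)$ when the unknown parameter is $h\in\mathbb R^D$.

**Definition 2** (Common Garbling)**.** A function $\pi:\mathbb R^D\to\Delta(A)$ is a *common garbling* if for every $\nu\in\mathcal Q^\circ$ there is a measurable $\alpha_\nu:\mathbb R^D\to\Delta(A)$ such that
$$\pi(h)=\mathbb E[\alpha_\nu(h+\xi)],\qquad \xi\sim N(0,C_\nu),\qquad\text{for all }h\in\mathbb R^D.$$
We say that $\pi$ *induces* the distribution of $(X,a)$ under which $a$ is drawn from $\alpha_\mu(Z)$ given $X$.

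The function $\alpha_\mu$ is determined by $\pi$ up to a null set. We can now state the main result.

**Theorem 1** (Characterization of Insider-Proof Signals)**.** *Fix any privacy constraint and a finite set $A$.*

*(i) If $a_n$ are insider-proof decision rules, then every subsequential limit in distribution of $(X_n,a_n)$ is induced by a common garbling.*

*(ii) For every common garbling, there are insider-proof decision rules $a_n$ such that $(X_n,a_n)$ converges to the distribution that it induces.*

For part (i), let $\pi(h)$ be the limiting distribution of the action when $z$ has mean $h/\sqrt n$. By Lemma 1, it does not matter near which $\nu$ the records are drawn. Near $\nu$, the data contain no more information about $h$ than $\mathcal G_\nu$ does. Thus $\pi$ is a garbling of every $\mathcal G_\nu$.

Part (ii) is harder, because the constraints must hold exactly and at every database, however unlikely. For a smoothed and localized version $\tilde\pi$ of $\pi$, we choose the action with probabilities
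$$\Big[\prod_{i=1}^n\Big(1+\frac{z(\omega_i)\cdot\nabla}{\sqrt n}\Big)\tilde\pi\Big](0).\tag{1}$$
This expression is affine in each $z(\omega_i)$, so it satisfies the privacy constraints exactly. The difficulty is to keep it nonnegative.

The operator in (1) is close to $\exp(Z_n\cdot\nabla-\frac12\nabla^\top C_{\hat\mu_n}\nabla)$. It undoes a Gaussian smoothing with covariance $C_{\hat\mu_n}$ and evaluates the result at $Z_n$. If $Z_n$ is moderate, then $\hat\mu_n$ is close to some $\nu\in\mathcal Q$, and the result is close to $\alpha_\nu(Z_n)\ge0$. If $Z_n$ is large, the localization makes the rule nearly constant. The necessary condition is thus exactly what nonnegativity requires.

**Example 1** (Two Groups and a Binary Outcome)**.** Let $z=(z_1,z_2)$, where $z_j$ is the standardized outcome in group $j$ and zero in the other group. Then $C_\nu=\operatorname{diag}(\lambda,1-\lambda)$, where $\lambda$ is the share of group 1 under $\nu$. The sum of the two coordinates of $\mathcal G_\nu$ is $N(h_1+h_2,1)$ for every $\lambda$, so $Z_1+Z_2$ can be revealed in the limit. The same holds for $Z_1-Z_2$. However, $Z_1$ cannot be revealed, since the precision of the first coordinate depends on $\lambda$.

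### 3.1 Distributions of Posterior Means

Call $f:\Omega\to\mathbb R^k$ *admissible* if $\mathbb E_\nu[f]=0$ and $\mathbb E_\nu[ff^\top]\preceq I$ for all $\nu\in\mathcal Q$. For a real statistic $\phi$, let
$$v(\phi):=\max\big\{\operatorname{Cov}(\phi,f)^2: f\text{ real-valued and admissible}\big\},\qquad c:=\mathbb E[z\phi].$$

**Theorem 2** (Distributions of Posterior Means)**.** *Fix any privacy constraint and any $\phi:\Omega\to\mathbb R$. A distribution $G$ is the limit of the distributions of $\mathbb E[\Phi_n\mid s_n]$ for some insider-proof signals $s_n$ if and only if $G$ is a mean-preserving contraction of $N(0,v(\phi))$. Moreover,*
$$v(\phi)=\inf_{\nu\in\mathcal Q^\circ}c^\top C_\nu^{-1}c,\tag{2}$$
*and $\operatorname{Var}(\mathbb E[\Phi_n\mid s])\le v(\phi)$ for every $n$ and every insider-proof $s$.*

In the limit, the best signal reveals the total of the maximizing $f$, with enough Gaussian noise to bring its variance to one. It does not depend on the user's decision problem. This is a large-population phenomenon. For one individual whose characteristic is unobserved, the optimal decisions at different thresholds come from a single score only under a nestedness condition (Divol and Gaucher 2024).

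**Corollary 1** (Disjoint Groups)**.** *If $\phi$ has mean $m_j$ and standard deviation $\sigma_j$ in group $j$, then*
$$v(\phi)=\Big(\sum_jp_j\sigma_j\Big)^2.$$
*The maximizing $f$ equals $(\phi-m_j)/\sigma_j$ in each group with $\sigma_j>0$.*

Indeed, $f$ is admissible exactly when it has mean zero and variance at most one in each group, so the corollary follows from the Cauchy–Schwarz inequality. The quantile signal depends on the whole distribution of $\phi$ in each group. Here only two moments affect the value.

### 3.2 Approximate Privacy

The next result locates the point at which a small leakage starts to matter.

**Theorem 3** (Approximate Privacy)**.** *Fix any privacy constraint, a finite set $A$ and a sequence $\varepsilon_n\geq 0$. The limits in distribution of $(X_n,a_n)$ under $\varepsilon_n$-private decision rules are:*

*(i) those induced by common garblings, if $n\varepsilon_n\to0$;*

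*(ii) all those in which $a$ depends on $X$ only through $Z$, if $n\varepsilon_n\to\infty$ and $\sqrt n\,\varepsilon_n\to0$;*

*(iii) all distributions of $(X,a)$ with the Gaussian marginal of $X$, if $\sqrt n\,\varepsilon_n\to\infty$.*

*For a real statistic $\phi$, the limiting distributions of posterior means under $\varepsilon_n$-private signals are the mean-preserving contractions of a centered normal distribution. Its variance in the three cases is $v(\phi)$, $c^\top C_\mu^{-1}c$ and $\operatorname{Var}(\phi)$, respectively.*

The term $c^\top C_\mu^{-1}c$ is the variance of the projection of $\phi$ on the neutral statistics. With disjoint groups it equals $\sum_jp_j\sigma_j^2$. As privacy tightens, the curator first has to remove the groups' means from the total, and then to equalize their variances. Tightening further, all the way to $\varepsilon=0$, costs nothing in the limit.

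## 4 Optimizing over Insider-Proof Signals

Theorem 1 yields the limiting value of decision problems whose payoffs depend on $X_n$.

**Corollary 2** (Optimal Decisions)**.** *Let $A$ be finite, and let $u(x,a)$ be continuous and of at most polynomial growth in $x$. The maximum of $\mathbb E[u(X_n,a_n)]$ over insider-proof decision rules converges to the maximum of $\mathbb E[u(X,a)]$ over distributions induced by common garblings.*

The limit is a linear program that does not involve $n$. Under quadratic loss, linear signals suffice, and the program becomes finite-dimensional. Write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 4** (Several Statistics)**.** *Fix any privacy constraint and any $\phi:\Omega\to\mathbb R^d$. The infimum of $\mathbb E\big|\Phi_n-\mathbb E[\Phi_n\mid s]\big|^2$ over insider-proof signals is at least, and converges to,*
$$\operatorname{tr}\operatorname{Var}(\phi)-\max_{f\text{ admissible}}\|\operatorname{Cov}(\phi,f)\|_F^2.\tag{3}$$
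*Suppose that the groups are disjoint, and that $\phi$ has mean $m_j$ and covariance $\Sigma_j$ in group $j$. Then (3) equals*
$$\min\ \sum_jp_j\,\mathbb E\Big|V_j-\sum_kp_kV_k\Big|^2,\tag{4}$$
*where the minimum is over couplings with $V_j\sim N(m_j,\Sigma_j)$.*

The maximum in (3) is a semidefinite program. Writing $f=U^\top z$, $M=UU^\top$ and $c=\mathbb E[z\phi^\top]$, it maximizes $\operatorname{tr}(c^\top Mc)$ subject to $M\succeq0$ and $C_\nu^{1/2}MC_\nu^{1/2}\preceq I$ at each vertex $\nu$ of $\mathcal Q$.

For one individual, Strack and Yang (2024, Proposition 2) obtain the transport problem (4) with the actual group distributions as marginals. A curator of a large population therefore does exactly as well as if every group were Gaussian.

## 5 Economic Applications

### 5.1 Collective Decisions

A town considers a project that is worth $\phi(\omega_i)$ to resident $i$ and costs $n\mathbb E[\phi]+t\sqrt n$. Residents belong to disjoint groups with $\sigma_j>0$, and the decision must be insider-proof. Let $\bar\sigma=\sum_jp_j\sigma_j$.

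By Theorem 2, the largest expected surplus is $\sqrt n\,(\mathbb E[(\bar\sigma N-t)^+]+o(1))$, where $N$ is standard normal. By Theorem 1, it is attained by insider-proof rules that agree, with probability tending to one, with the following vote. Each resident contributes their within-group z-score, and the project passes if the sum exceeds $t\sqrt n/\bar\sigma$.

Normalizing preferences by their variance has been defended as giving each party an equal say (MacAskill, Cotton-Barratt and Ord 2020). Here it is the asymptotically efficient way to keep a public decision from revealing anyone's group.

### 5.2 The Value of a Curator

Suppose that there is no curator, and that the individuals hold a finite public discussion of any length. Each message depends on the speaker's record, their private randomization and the earlier messages. The likelihood of a transcript then factors across individuals, so the records remain independent conditional on it.

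Take disjoint groups and a real statistic $\phi$ with conditional distributions $F_j$. Let $\overline F$ have quantile function $\sum_jp_jF_j^{-1}$. Strack and Yang (2024, Theorem 3) show that, for one individual, the distributions of posterior means under signals independent of the group are the mean-preserving contractions of $\overline F$. The quantile signal attains $\overline F$.

**Proposition 1** (The Value of a Curator)**.** *If $s$ is insider-proof and the records are independent conditional on $s$, then*
$$\operatorname{Var}(\mathbb E[\Phi_n\mid s])\le\operatorname{Var}(\overline F),$$
*with equality when everyone announces their quantile signal. Moreover, $\operatorname{Var}(\overline F)<v(\phi)$ unless all groups with $\sigma_j>0$ have the same standardized distribution. With $J$ equal groups, the ratio $v(\phi)/\operatorname{Var}(\overline F)$ can be arbitrarily close to $J$.*

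An individual who speaks in public must hide the entire shape of their group's distribution. Aggregation hides everything beyond the mean and the variance at a vanishing cost.

### 5.3 Learning about an Aggregate State

Suppose that the records are drawn from $\mu_\beta$, where $\beta\in\mathbb R$ is unknown, $\mu_0=\mu$, and the family is differentiable at $0$ with score $\ell$. By Remark 1(iv), $\mathcal N$ can be chosen so that privacy holds under every $\beta$.

The score of a signal $s$ at $\beta=0$ is $\mathbb E[\sum_i\ell(\omega_i)\mid s]$. Theorem 2 therefore gives a sharp local efficiency bound. The Fisher information of an insider-proof signal at $\beta=0$ is at most $n\,v(\ell)$, and signals designed for that point attain $n\,(v(\ell)-o(1))$.

## 6 Discussion

### 6.1 Relation to Bell Nonlocality

Let $\omega_i=(x_i,\theta_i)$, with groups defined by $\theta_i$. A signal is insider-proof if and only if each $\theta_i$ is independent of $(s,\omega_{-i})$. Equivalently, almost every posterior leaves the distribution of $(\theta_1,\dots,\theta_n)$ unchanged, and makes the conditional distribution of $x_{-i}$ given $(\theta_1,\dots,\theta_n)$ independent of $\theta_i$ for each $i$.

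The latter is the *no-signaling* condition of physics (Popescu and Rohrlich 1994), which also underlies belief invariance in games (Forges 2006). A conditional distribution of this kind is *Bell-local* if it is a mixture of products.

If almost all posteriors of $s$ are Bell-local, splitting them into products yields a finer signal to which Proposition 1 applies. That proposition is thus a Bell inequality, akin to the two-body inequalities of Tura et al. (2014). Any signal that explains more variance than $\operatorname{Var}(\overline F)$ must induce nonlocal posteriors with positive probability.

### 6.2 Scope

The results assume a finite record space and independent, identically distributed records. We give no rates of convergence, and we do not treat the boundary cases $\varepsilon_n\asymp1/n$ and $\varepsilon_n\asymp1/\sqrt n$. For vector statistics and losses that are not quadratic, Corollary 2 identifies the limiting program but does not solve it in closed form.

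## 7 Conclusion

In a large population, exact privacy against insiders reduces to a comparison of Gaussian experiments. The reduction holds for every linear privacy constraint and yields an asymptotically most informative signal for each real-valued total. It also identifies perfect privacy with the regime $\varepsilon\ll1/n$ of its differential counterpart. Extending the characterization to correlated records is a natural next step.

## Appendix

We use two facts throughout. First, all moments of $X_n$ are bounded in $n$. Polynomials in $X_n$, and the squares of posterior means of $\Phi_n$, are therefore uniformly integrable. Second, by a diagonal argument, a weak limit of attainable limit distributions is itself attainable. For finitely many initial $n$ we may always use a constant signal. If $D=0$, statements about $Z$ are read as statements about a constant.

**Proof of Lemma 1.** Let $\rho\ne\rho'$ and $t=\min_\omega\mu(\omega)/\|\rho-\rho'\|_1$. Since $\rho-\rho'\in\mathcal N$, both $\mu$ and $\mu+t(\rho-\rho')$ lie in $\mathcal Q$. Two probabilities within a factor $e^\varepsilon$ of each other differ by at most $\varepsilon$. Hence, for all $i$ and $\omega_{-i}$,
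$$\Big|\sum_{\omega_i}(\rho-\rho')(\omega_i)\,\mathbb P[s\in B\mid\omega_i,\omega_{-i}]\Big|\le\varepsilon/t.$$
Now replace $\rho$ by $\rho'$ for one individual at a time. ∎

The next lemma is a case of Le Cam's third lemma.

**Lemma A.1.** *Let $\nu$ have full support, and let $g:\Omega\to\mathbb R^k$ have mean zero and positive definite covariance $V$ under $\nu$. Put $T_n=n^{-1/2}\sum_ig(\omega_i)$. Suppose that under $\mathbb P_\nu$, along a subsequence, $(T_n,a_n)$ converges to $(T,a)$, where $a$ is drawn from $\alpha(T)$. Let $\rho_n=(1+h^\top V^{-1}g/\sqrt n)\,\nu$. Then, along that subsequence, the distribution of $a_n$ under $\mathbb P_{\rho_n}$ converges to $\mathbb E[\alpha(h+T)]$.*

*Proof.* For large $n$, $\rho_n$ is a probability distribution. The likelihood ratio $L_n=\prod_i(1+h^\top V^{-1}g(\omega_i)/\sqrt n)$ satisfies $\mathbb E_\nu[L_n^2]\le\exp(h^\top V^{-1}h)$. By the law of large numbers,
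$$\log L_n-h^\top V^{-1}T_n+\tfrac12h^\top V^{-1}h\to0$$
in probability. The distribution of $a_n$ thus converges to $\mathbb E[\alpha(T)\exp(h^\top V^{-1}T-\frac12h^\top V^{-1}h)]$. This equals $\mathbb E[\alpha(h+T)]$ because $T\sim N(0,V)$. ∎

**Lemma A.2.** *Let $a_n$ be $\varepsilon_n$-private, and let $(X_n,a_n)$ converge along a subsequence. If $\sqrt n\,\varepsilon_n\to0$, then in the limit $a$ depends on $X$ only through $Z$. If $n\varepsilon_n\to0$, then the limit is induced by a common garbling.*

*Proof.* Let $y$ list an orthonormal basis of the orthogonal complement in $L^2(\mu)$ of the constants and the components of $z$. Put $R_n=n^{-1/2}\sum_iy(\omega_i)$. Then $(Z_n,R_n)$ and $X_n$ determine each other linearly. In the limit, $Z$ and $R$ are independent, and $a$ is drawn from some $\alpha(Z,R)$.

Apply Lemma A.1 with $\nu=\mu$, $g=(z,y)$ and shift $(h,k)$. The resulting distributions
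$$\rho_n^{h,k}=\big(1+(h^\top C_\mu^{-1}z+k^\top y)/\sqrt n\big)\mu$$
give $z$ the mean $h/\sqrt n$ for every $k$, and $\|\rho_n^{h,k}-\rho_n^{h,0}\|_1=O(n^{-1/2})$. By Lemma 1, the distributions of $a_n$ under $\rho_n^{h,k}$ and $\rho_n^{h,0}$ differ by $O(\sqrt n\,\varepsilon_n)$.

Hence $\mathbb E[\alpha(h+Z,k+R)]$ does not depend on $k$. So $\alpha$ has the same Gaussian convolution as $\alpha_\mu(\cdot):=\mathbb E[\alpha(\cdot,R)]$, viewed as a function of both arguments. Gaussian convolution is injective on bounded functions, so $\alpha(Z,R)=\alpha_\mu(Z)$ a.s. This proves the first claim.

Now let $n\varepsilon_n\to0$, define $\pi(h)=\mathbb E[\alpha_\mu(h+Z)]$, and fix $\nu\in\mathcal Q^\circ$. By tightness, $(Z_n,a_n)$ converges under $\mathbb P_\nu$ along a further subsequence. Let $\alpha_\nu$ be the limiting conditional distribution of the action.

The distribution $(1+h^\top C_\nu^{-1}z/\sqrt n)\nu$ also gives $z$ the mean $h/\sqrt n$. By Lemma 1, the distributions of $a_n$ under it and under $\rho_n^{h,0}$ differ by $O(n\varepsilon_n)$. Lemma A.1 then gives $\pi(h)=\mathbb E[\alpha_\nu(h+\xi)]$ with $\xi\sim N(0,C_\nu)$, for every $h$. ∎

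**Proof of Theorem 1.** Part (i) is Lemma A.2 with $\varepsilon_n=0$. For part (ii), let $\pi$ be a common garbling. The case $D=0$ is immediate, so let $D\ge1$. Write $\Gamma_C$ for the density of $N(0,C)$, so that $\pi=\Gamma_{C_\nu}*\alpha_\nu$ for all $\nu\in\mathcal Q^\circ$. The *spectrum* of a function is the support of its Fourier transform $\hat g(\xi)=\int g(y)e^{-\mathrm i\xi\cdot y}dy$. Let $e$ be the uniform distribution on $A$, and fix $\delta,\eta\in(0,1)$.

*Step 1: Smoothing.* Choose a nonzero function $\psi$ whose Fourier transform is smooth, even, nonnegative and supported in the ball of radius $1/2$. Then $\chi=\psi^2/\psi(0)^2$ is a Schwartz function with $0\le\chi\le1$, $\chi(0)=1$ and spectrum in the unit ball. Let $\kappa$ be the probability density proportional to $\chi(\cdot/\delta)$, and put $\pi_\delta=\kappa*\pi$.

Choose a smooth, even, compactly supported function $b$ that equals one on the ball of radius $1+1/\delta$. For $C$ in the compact set $\mathcal C=\{C_\rho:\rho\in\Delta(\Omega)\}$, define $k_C$ by
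$$\hat k_C(\xi)=b(\xi)\,e^{\xi^\top C\xi/2}.$$
These functions are real and integrate to one. They are bounded in every Schwartz seminorm, and they depend continuously on $C$ in $L^1$. Comparing Fourier transforms gives $k_C*\Gamma_C*\kappa=\kappa$ for positive definite $C\in\mathcal C$. Hence
$$k_{C_\nu}*\pi_\delta=\kappa*\alpha_\nu\ge0\qquad\text{for all }\nu\in\mathcal Q^\circ.\tag{A.1}$$
Since $\mathcal Q^\circ$ is dense in $\mathcal Q$, continuity gives $k_{C_\nu}*\pi_\delta\ge0$ for all $\nu\in\mathcal Q$.

*Step 2: Localization.* For $L\ge1$, let $g=\chi(\cdot/L)\,(\pi_\delta-e)$. All derivatives of $\pi_\delta$ are bounded, so $g$ is a Schwartz function. Its spectrum lies in the ball of radius $1+1/\delta$, and its components sum to zero.

Because $\chi$ is Lipschitz and $\int|t|\,|k_C(t)|\,dt$ is bounded on $\mathcal C$,
$$(k_C*g)(y)=\chi(y/L)\,\big((k_C*\pi_\delta)(y)-e\big)+O(1/L),\tag{A.2}$$
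uniformly in $y$ and $C\in\mathcal C$. Take $L$ large enough that each component of the error is at most $\eta/(4|A|)$. Then, componentwise,
$$k_{C_\nu}*g\ge-(1+\eta/4)\,e\qquad\text{for all }\nu\in\mathcal Q.\tag{A.3}$$
The functions $k_C*g$ vanish at infinity uniformly over $\mathcal C$. Choose $r$ such that
$$(k_C*g)(y)\ge-e/2\qquad\text{for all }|y|>r\text{ and }C\in\mathcal C.\tag{A.4}$$

*Step 3: The rule.* Define
$$q_n(\omega_1,\dots,\omega_n)=e+\frac{1-\eta}{(2\pi)^D}\int\hat g(\xi)\prod_{l=1}^n\Big(1+\frac{\mathrm i\,\xi\cdot z(\omega_l)}{\sqrt n}\Big)\,d\xi.$$
This is (1) with $\tilde\pi=e+(1-\eta)g$. It is real, and its components sum to one. It is affine in each $z(\omega_l)$, and $\mathbb E_\nu[z]=0$ on $\mathcal Q$. Its average over $\omega_l$ is therefore the same under every $\nu\in\mathcal Q$. Once we show that $q_n\ge0$, drawing $a_n$ from $q_n$ defines an insider-proof rule.

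Both $z$ and the support of $\hat g$ are bounded, and $\log(1+\mathrm it)=\mathrm it+t^2/2+O(|t|^3)$. Hence the product equals
$$\exp\big(\mathrm i\,\xi\cdot Z_n+\tfrac12\xi^\top C_{\hat\mu_n}\xi\big)+O(n^{-1/2}),$$
uniformly over that support and over all databases. Since $b=1$ on the support of $\hat g$,
$$q_n=e+(1-\eta)\,(k_{C_{\hat\mu_n}}*g)(Z_n)+O(n^{-1/2})\tag{A.5}$$
uniformly over all databases.

*Step 4: Nonnegativity.* If $|Z_n|>r$, then (A.4) and (A.5) give $q_n\ge e/2-o(1)$.

If $|Z_n|\le r$, then the mean of $z$ under $\hat\mu_n$ has norm at most $r/\sqrt n$. Since $\mathcal Q=\{\rho\in\Delta(\Omega):\mathbb E_\rho[z]=0\}$, compactness implies that $\hat\mu_n$ is within $o(1)$ of $\mathcal Q$, uniformly over such databases. By the continuity of $C\mapsto k_C$, (A.3) and (A.5),
$$q_n\ge\big(1-(1-\eta)(1+\eta/4)\big)e-o(1)\ge\tfrac34\eta\,e-o(1).$$
Thus $q_n\ge0$ at every database once $n$ is large.

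*Step 5: The limit.* Under the prior, $C_{\hat\mu_n}\to C_\mu$ in probability. By (A.5), $(X_n,a_n)$ converges to the distribution under which $a$ is drawn from $e+(1-\eta)(k_{C_\mu}*g)(Z)$.

As $L\to\infty$, (A.1) and (A.2) show that this function converges pointwise and boundedly to $\eta e+(1-\eta)\,\kappa*\alpha_\mu$. As $\eta,\delta\to0$, the latter converges to $\alpha_\mu$ in $L^1$ of the distribution of $Z$. A diagonal argument completes the proof. ∎

In the next two lemmas $\phi$ may be vector-valued, and $c=\mathbb E[z\phi^\top]$.

**Lemma A.3.** *Let $s$ be insider-proof and $\nu\in\mathcal Q^\circ$. Then $s$ has the same distribution under $\mathbb P_\nu$ and $\mathbb P_\mu$, and*
$$\mathbb E[\Phi_n\mid s]=c^\top C_\nu^{-1}\,\mathbb E_\nu[Z_n\mid s]\quad\text{a.s.}$$

*Proof.* It suffices to treat a real $\phi$. For small $|t|$, the distributions $(1+t(\phi-\mathbb E[\phi]))\mu$ and $(1+t\,c^\top C_\nu^{-1}z)\nu$ both give $z$ the mean $tc$. By Lemma 1, they give the event $\{s\in B\}$ the same probability. Setting $t=0$ proves the first claim. Differentiating at $t=0$ gives
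$$\mathbb E[\mathbf 1\{s\in B\}\Phi_n]=\mathbb E_\nu[\mathbf 1\{s\in B\}\,c^\top C_\nu^{-1}Z_n]$$
for all $B$, which proves the second. ∎

**Lemma A.4.** *Let $f=U^\top z$ be admissible. Put $W=U^\top Z+\zeta$, where $\zeta\sim N(0,I-U^\top C_\mu U)$ is independent of $X$. Then $W\sim N(0,I)$ and $\mathbb E[\Phi\mid W]=\operatorname{Cov}(\phi,f)W$. For every garbling $s$ of $W$, there are insider-proof signals $s_n$ such that $\mathbb E[\Phi_n\mid s_n]$ converges in distribution to $\mathbb E[\Phi\mid s]$.*

*Proof.* The first claims hold because $(\Phi,W)$ is jointly Gaussian with $\operatorname{Cov}(\Phi,W)=\operatorname{Cov}(\phi,f)$.

For $\nu\in\mathcal Q^\circ$, multiply the outcome of $\mathcal G_\nu$ by $U^\top$ and add independent $N(0,I-U^\top C_\nu U)$ noise. The result is $N(U^\top h,I)$, whatever $\nu$ is. Every finite-valued garbling $a$ of $W$ is therefore induced by a common garbling.

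By Theorem 1, there are insider-proof rules with $(\Phi_n,a_n)\to(\Phi,a)$ in distribution. By uniform integrability, $\mathbb E[\Phi_n\mid a_n]\to\mathbb E[\Phi\mid a]$ in distribution. Now let $a$ run through increasing finite partitions that generate $\sigma(s)$. Then $\mathbb E[\Phi\mid a]\to\mathbb E[\Phi\mid s]$ in $L^2$, and a diagonal argument applies. ∎

**Proof of Theorem 2.** We first prove (2). For $\nu\in\mathcal Q$, let
$$w(\nu)=\sup_{u\in\mathbb R^D}\big(2u^\top c-u^\top C_\nu u\big),$$
which equals $c^\top C_\nu^{-1}c$ on $\mathcal Q^\circ$. The objective is concave in $u$ and affine in $\nu$, and $\mathcal Q$ is compact and convex. Sion's (1958) minimax theorem gives
$$\min_{\nu\in\mathcal Q}w(\nu)=\sup_u\Big(2u^\top c-\max_{\nu\in\mathcal Q}u^\top C_\nu u\Big)=v(\phi),$$
where the last equality follows by optimizing the scale of $u$. The function $w$ is convex and finite at $\mu$. Moving from a minimizer slightly toward $\mu$ shows that its infimum over $\mathcal Q^\circ$ is the same.

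Let $s_n$ be insider-proof, put $M_n=\mathbb E[\Phi_n\mid s_n]$, and fix $\nu\in\mathcal Q^\circ$. By Lemma A.3 and Jensen's inequality, $M_n$ is a mean-preserving contraction of the variable $c^\top C_\nu^{-1}Z_n$ under $\mathbb P_\nu$. That variable has variance $w(\nu)$ and converges in distribution to $N(0,w(\nu))$. Taking the infimum over $\nu$ gives $\operatorname{Var}(M_n)\le v(\phi)$ and, with $N$ standard normal,
$$\limsup_n\mathbb E[(M_n-t)^+]\le\mathbb E\big[(\sqrt{v(\phi)}\,N-t)^+\big]\quad\text{for all }t.\tag{A.6}$$
Any limit of the distributions of $M_n$ has mean zero, so it is a mean-preserving contraction of $N(0,v(\phi))$.

Conversely, let $f$ attain $v(\phi)$. In Lemma A.4, $\mathbb E[\Phi\mid W]\sim N(0,v(\phi))$. By Strassen's (1965) theorem, a mean-preserving contraction $G$ of this distribution admits a martingale coupling with it. So $G$ is the distribution of $\mathbb E[\Phi\mid s]$ for some garbling $s$ of $W$, and Lemma A.4 applies. ∎

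**Proof of Theorem 3.** Case (i) and the necessity part of case (ii) follow from Lemma A.2 and Theorem 1.

For sufficiency in case (ii), note that any measurable $\alpha:\mathbb R^D\to\Delta(A)$ can be approximated, in $L^1$ of the distribution of $Z$, by smooth functions $\tilde\alpha$ with bounded derivatives and with components bounded away from zero. Draw $a_n$ from $\tilde\alpha(Z_n)$. By Taylor's theorem and $\mathbb E_\nu[z]=0$,
$$\sum_\omega\nu(\omega)\,\tilde\alpha\big(y+z(\omega)/\sqrt n\big)=\tilde\alpha(y)+O(1/n),$$
uniformly in $y$ and $\nu\in\mathcal Q$. The rule is thus $O(1/n)$-private, and hence $\varepsilon_n$-private for large $n$. A diagonal argument gives the claim.

In case (iii), use a function $\tilde\alpha(X_n)$ of the same kind. Changing one record changes it by $O(n^{-1/2})$, so the rule is $O(n^{-1/2})$-private, and the same argument applies.

It remains to treat posterior means. Let $s_n$ be $\varepsilon_n$-private, and let $M_n=\mathbb E[\Phi_n\mid s_n]$ converge in distribution to $G$. For fixed $t$, the rule $a_n=\mathbf 1\{M_n>t\}$ is $\varepsilon_n$-private. Passing to a subsequential limit $(X,a)$ gives
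$$\int(x-t)^+dG(x)=\mathbb E[a(\Phi-t)].$$
We bound the right side in each case.

- In case (i), $(X,a)$ is also a limit of insider-proof rules, so (A.6) bounds it by $\mathbb E[(\sqrt{v(\phi)}N-t)^+]$.
- In case (ii), it is at most $\mathbb E[(\mathbb E[\Phi\mid Z]-t)^+]$, and $\mathbb E[\Phi\mid Z]\sim N(0,c^\top C_\mu^{-1}c)$.
- In case (iii), it is at most $\mathbb E[(\Phi-t)^+]$.

Conversely, every mean-preserving contraction is attained as in the proof of Theorem 2, with $W$ replaced by $Z$ in case (ii) and by $X$ in case (iii). ∎

**Proof of Corollary 2.** Any sequence $(X_n,a_n)$ is tight, and $u(X_n,a_n)$ is uniformly integrable. Theorem 1(i) bounds the limit superior of the values, and Theorem 1(ii) bounds the limit inferior. The set of induced distributions is tight and closed, so the limiting maximum is attained. ∎

**Proof of Theorem 4.** The mean squared error equals $\operatorname{tr}\operatorname{Var}(\phi)-\mathbb E|\mathbb E[\Phi_n\mid s]|^2$. Let $s$ be insider-proof, and put $S=C_\mu^{-1}\mathbb E[Z_n\mid s]$ and $M=\operatorname{Var}(S)$.

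Lemma A.3 with $\nu=\mu$ gives $\mathbb E[\Phi_n\mid s]=c^\top S$. Applied to the statistic $C_\mu^{-1}z$, it gives $S=C_\nu^{-1}\mathbb E_\nu[Z_n\mid s]$ for every $\nu\in\mathcal Q^\circ$. Conditioning reduces variance, so $M\preceq C_\nu^{-1}$. Equivalently, $M^{1/2}C_\nu M^{1/2}\preceq I$, and this extends to $\mathcal Q$ by continuity. Thus $f=M^{1/2}z$ is admissible, and
$$\mathbb E\big|\mathbb E[\Phi_n\mid s]\big|^2=\operatorname{tr}(c^\top Mc)=\|\operatorname{Cov}(\phi,f)\|_F^2.$$
This proves the lower bound. Lemma A.4 with $s=W$, together with uniform integrability, shows that the bound is attained in the limit.

Now let the groups be disjoint. For admissible $f$, put $B_j=\mathbb E_{\mu_j}[\phi f^\top]$. Then $\operatorname{Cov}(\phi,f)=\sum_jp_jB_j$, and $B_jB_j^\top\preceq\Sigma_j$ by the Cauchy–Schwarz inequality. Conversely, any matrices with $B_jB_j^\top\preceq\Sigma_j$ arise from the admissible statistic that equals $B_j^\top\Sigma_j^{+}(\phi-m_j)$ in group $j$, where $\Sigma_j^+$ is the pseudoinverse. The maximum in (3) is therefore the maximum of $\|\sum_jp_jB_j\|_F^2$ over such matrices.

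This equals the maximum of $\mathbb E|\sum_jp_jY_j|^2$ over couplings with $Y_j\sim N(0,\Sigma_j)$. In one direction, factor the joint covariance of a coupling as $\mathbb E[Y_jY_k^\top]=B_jB_k^\top$. In the other, take $Y_j=B_jW$ for a standard normal vector $W$ and add independent $N(0,\Sigma_j-B_jB_j^\top)$ noise, which cannot lower the objective.

Finally, with $V_j=m_j+Y_j$, the objective in (4) equals $\operatorname{tr}\operatorname{Var}(\phi)-\mathbb E|\sum_jp_jY_j|^2$. ∎

**Proof of Proposition 1.** By conditional independence, $\operatorname{Var}(\Phi_n\mid s)=\frac1n\sum_i\operatorname{Var}(\phi(\omega_i)\mid s)$. The law of total variance then gives
$$\operatorname{Var}(\mathbb E[\Phi_n\mid s])=\frac1n\sum_i\operatorname{Var}\big(\mathbb E[\phi(\omega_i)\mid s]\big).$$
The signal $s$ is independent of individual $i$'s group. By Theorem 3 of Strack and Yang (2024), each term is at most $\operatorname{Var}(\overline F)$. The profile of quantile signals is insider-proof and attains equality.

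For $\sigma_j>0$, the function $Q_j=(F_j^{-1}-m_j)/\sigma_j$ is a unit vector in $L^2[0,1]$. Summing over these groups,
$$\operatorname{Var}(\overline F)=\Big\|\sum_jp_j\sigma_jQ_j\Big\|^2\le\Big(\sum_jp_j\sigma_j\Big)^2,$$
with equality only if the $Q_j$ coincide.

For the last claim, take equal groups. In group $j$, let $\phi=\delta^{-j/2}$ with probability $\delta^j$, and $\phi=0$ otherwise. As $\delta\to0$, each $\sigma_j\to1$ and $\langle Q_j,Q_k\rangle\to0$ for $j\ne k$. Hence $v(\phi)\to1$ and $\operatorname{Var}(\overline F)\to1/J$. ∎
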